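\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}

\title{Sharp Bounds for Partial Detection with Capped Counts\\ in Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study randomized non-adaptive algorithms that find $\ell$ defective items among $n$ when the number of defectives is unknown and each test counts its defectives up to a cap $h$. For $h=1$, Bshouty proved the lower bound $\Omega(\ell\log^2(n/\ell))$ by showing that a test is informative at only a constant number of scales. A test with cap $h$ is informative at about $\log h$ scales. We determine how much this helps.

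Let $m=h$ if $h\le\ell$, and $m=\ell(1+\ln(h/\ell))$ otherwise. For every fixed success probability $p\in(0,1)$, the optimal number of tests is
\[
  (p+o(1))\,\frac{\ell\ln^2(n/\ell)}{\ln m}
\]
as $\ell$, $h$ and $n/\ell$ tend to infinity at arbitrary rates. We also obtain the order of magnitude for all values of the parameters. For example, finding one defective takes $\Theta(\log^2 n/\log\log(4h))$ tests, although counting does not lower the order of the cost at any single scale.

The same method shows that the one-way communication complexity of the universal relation with $\ell$ outputs is $(p+o(1))\,\ell\ln^2(n/\ell)/(2\ln 2)$ bits. This was previously known up to a constant factor.
\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman~\cite{Dorfman}, an unknown set $I\subseteq[n]$ of defective items is examined through pools $Q\subseteq[n]$. An ordinary test reports whether $Q$ meets $I$. A counting test reports $|Q\cap I|$, as in the coin-weighing problem \cite{ER,Lindstrom65,CM,GK,Bshouty09}. Between the two lies the test with \emph{cap} $h$, which reports $\min\{|Q\cap I|,h\}$ and models an instrument that saturates. The recovery of all of $I$ from capped tests is studied, for example, by Kowalski and Pajak~\cite{KP}.

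In partial detection, the algorithm has to name only $\ell$ of the $d=|I|$ defectives \cite{Katona,ADL,BHZ}. For randomized non-adaptive algorithms with ordinary tests, Bshouty and Haddad-Zaknoon~\cite{BHZ} showed that the cost is $\Theta(\ell\log(n/d))$ when $d$ is known up to a constant factor. When $d$ is unknown, one can run this algorithm for every dyadic guess, at a total cost of $O(\ell\log^2(n/\ell))$. Bshouty~\cite{Bshouty26} proved a matching lower bound. His proof rests on \emph{scale locality}: the entropies of one test, summed over all dyadic values of $d$, add up to $O(1)$.

We ask what replaces this principle when the tests have cap $h$. If a pool is expected to contain $x$ defectives and $1\ll x\ll h$, then its answer has entropy about $\frac12\ln x$. The sum over the scales is now of order $\log^2h$. The argument of~\cite{Bshouty26} therefore leaves room for any saving between a constant and $\log^2h$.

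The closest other results come from linear sketching. Jowhari, Sa\u{g}lam and Tardos~\cite{JST} for $\ell=1$, and Kapralov, Nelson, Pachocki, Wang, Woodruff and Yahyazadeh~\cite{KNPWWY} for all $\ell$, showed that the universal relation with $\ell$ outputs has one-way communication complexity $\Theta(\ell\log^2(n/\ell))$. This is a bound on bits. For uncapped counting tests it gives $\Omega(\ell\log^2(n/\ell)/\log n)$ tests, which is only $\Omega(\log n)$ for $\ell=1$. The reduction does not apply to capped tests, whose answers cannot be subtracted. Finding one element by linear queries is studied in~\cite{ACK,CS}. The randomized non-adaptive bounds recorded there include $O(\log^2n)$ queries with coefficients in $\{0,1\}$ and $O(\log n)$ queries with coefficients up to $n$.

We show that the saving is governed by the parameter
\[
  m=\begin{cases} h, & h\le \ell,\\ \ell\,(1+\ln(h/\ell)), & h>\ell.\end{cases}
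\]
For every $h$, the number of tests is $\Theta(\ell\log^2(n/\ell)/\log(1+m))$. Thus the saving grows like $\log h$ until $h$ reaches $\ell$, and like $\log\ell+\log\log h$ afterwards. When $\ell$, $h$ and $n/\ell$ tend to infinity, we also find the leading constant, which with natural logarithms equals the success probability. Finally, we find the leading constant in the theorem of~\cite{KNPWWY} for large $\ell$.

\subsection{Our Technique}

For the lower bound, we make items defective one at a time in random order. Call step $t$ a \emph{hit} if the algorithm succeeds on the first $t$ items and its output contains the $t$th. This has probability about $p\ell/t$. A decoder who knows the test answers can work backwards and recover each hit from the algorithm's output, saving about $\ln(n/t)$ nats. In total it saves about $\frac p2\ell\ln^2(n/\ell)$ nats. Compressing a random set by repeatedly removing recovered elements is an idea of~\cite{KNPWWY}. We arrange it so that no constant factor is lost.

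The main step is to supply the answers cheaply. The decoder already has the items that are not hits. For each test, it therefore needs only the scale at which the test saturates and the number of hits in the test at that scale. The first has entropy $O(1)$, by a scale-locality estimate like that of~\cite{Bshouty26}. The second has expectation $O(m)$, and so costs at most $\ln m+O(1)$ nats. To halve this cost, we disclose a small random sample of the hits, in the spirit of Maurey's empirical method~\cite{Pisier}. The sample predicts the count in each test to within roughly $\sqrt m$.

For the upper bound, we place the items in cells of geometrically decreasing expected size, a fine-grained form of the subsampling in~\cite{JST}. We group consecutive cells into bands of $m^{1-o(1)}$ cells. All cells of a band share the same tests, through Lindstr\"om's coin-weighing construction~\cite{Lindstrom65,Lindstrom71}; see also~\cite{Bshouty09}. This construction is triangular, so the sparse cells can be read even when the dense cells hold too many defectives to be decoded. The cap limits the width of a band, and this is how $m$ enters the upper bound.

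\section{Model and Main Results}

Throughout, $1\le\ell\le n/16$ and $1\le h\le n$ are integers. The answer to a test $Q\subseteq[n]$ on the defective set $I$ is
\[
  T_I(Q)=\min\{|Q\cap I|,h\}.
\]
A randomized non-adaptive algorithm with $q$ tests draws a seed, chooses at most $q$ tests from the seed alone, and computes a set $L$ from the seed and the answers. It \emph{succeeds} if $L$ is an $\ell$-subset of $I$. Running time is not restricted.

Let $q_p(n,\ell,h)$ be the least $q$ for which some algorithm succeeds with probability at least $p$ on every $I$ with $|I|\ge4\ell$.\footnote{The promise $|I|\ge4\ell$ is the convention of~\cite{BHZ}, and we read the upper bound in~\cite{Bshouty26} with the same convention. Some slack is needed when $\ell$ is close to $n$. Indeed, for $h=1$ and $|I|=\ell$ the task is exact recovery, which takes $\Omega(\min\{\ell\log n,n\})$ tests~\cite{BPS}. Corollary~\ref{cor:promise} removes the promise for $\ell\le n^c$.} We write
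\[
  \Lambda=\ln(n/\ell),\qquad k=\min\{\ell,h\},\qquad
  m=k\Bigl(1+\ln\frac hk\Bigr)=\int_0^h\min\Bigl\{1,\frac\ell y\Bigr\}\,dy .
\]
Note that $m$ is non-decreasing in $\ell$ and $h$, and that
\begin{equation}\label{eq:m}
  k\le m\le\min\{h,\;k(1+\Lambda)\}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $p\in(0,1)$. As $\min\{\ell,h,n/\ell\}\to\infty$,
\[
  q_p(n,\ell,h)=(p+o(1))\,\frac{\ell\ln^2(n/\ell)}{\ln m}.
\]
\end{theorem}

\begin{theorem}[All parameters]\label{thm:order}
For all $1\le\ell\le n/16$ and $1\le h\le n$, with absolute implied constants,
\[
  q_{2/3}(n,\ell,h)=\Theta\!\left(\frac{\ell\ln^2(n/\ell)}{\ln(1+m)}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:promise}
Fix $c<1$ and let $\ell\le n^c$. Then Theorems~\ref{thm:main} and~\ref{thm:order} remain true when success is required on every $I$ with $|I|\ge\ell$, with the constants in Theorem~\ref{thm:order} depending on $c$. In particular, finding one element of an arbitrary nonempty defective set takes
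\[
  \Theta\!\left(\frac{\ln^2n}{\ln(2+\ln h)}\right)
\]
tests.
\end{corollary}

For $\ell=1$ and a known $d\le n/4$, the cost is $\Theta(\log(n/d))$ whatever the cap, by Lemma~\ref{lem:one-scale} below and~\cite{BHZ}. These costs add up to $\Theta(\log^2n)$ over the dyadic scales. So for large $h$, solving all scales together is cheaper than solving them separately, by a factor of order $\log\log h$.

In the \emph{universal relation with $\ell$ outputs}, Alice and Bob hold distinct sets $X,X'\subseteq[n]$ and share a random seed. Alice sends one message, and Bob must output $\min\{\ell,|X\triangle X'|\}$ distinct elements of $X\triangle X'$. Let $\mathrm{UR}_p(n,\ell)$ be the least worst-case message length, in bits, that allows success with probability at least $p$ on every input.

\begin{theorem}[Universal relation]\label{thm:ur}
Fix $p\in(0,1)$. As $\min\{\ell,n/\ell\}\to\infty$,
\[
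  \mathrm{UR}_p(n,\ell)=(p+o(1))\,\frac{\ell\ln^2(n/\ell)}{2\ln2}.
\]
The lower bound holds under the promise $X'\subset X$, and the upper bound is attained by a linear sketch over $\mathbb F_2$.
\end{theorem}

\section{Lower Bound}

\subsection{Entropy and Concentration}

Entropy is measured in nats. Besides the chain rule and subadditivity, we use the following facts~\cite{CT,Hoeffding}.
\begin{enumerate}[label=(\roman*)]
\item\label{f:bit} A $0$-$1$ variable with mean $\alpha$ has entropy at most $\alpha\ln(e/\alpha)$.
\item\label{f:mean} If $Z$ takes non-negative integer values, then $H(Z)\le1+\ln(1+\E Z)$.
\item\label{f:var} If $Z$ takes integer values, then $H(Z)\le\frac12\ln\bigl(2\pi e(\E Z^2+\frac1{12})\bigr)$.
\item\label{f:chernoff} Let $Z$ be binomial or hypergeometric. Then $\Pr[Z\le\E Z/2]\le e^{-\E Z/8}$. If $\E Z\le s$ and $0<\varepsilon\le1$, then $\Pr[Z\ge(1+\varepsilon)s]\le e^{-\varepsilon^2s/3}$.
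\end{enumerate}

\subsection{One Fixed Scale}

We begin with the simplest form of the encoding. It suffices when $n/\ell$ is bounded.

\begin{lemma}[Tests needed at one scale]\label{lem:one-scale}
Let $\ell\le d<n$. If an algorithm with $q$ tests succeeds with probability at least $p$ on every $d$-set, then
\[
  q\ln(k+1)\ge\ell\ln\frac{n-d}{d}-\ln\frac1p .
\]
\end{lemma}

\begin{proof}
Fix a seed on which the algorithm succeeds for at least $p\binom nd$ of the $d$-sets. For such a set $I$ with output $L$, record $I\setminus L$ and, for each test $Q$, the number $T_L(Q)\in\{0,\dots,k\}$. Since
\[
  T_I(Q)=\min\{|Q\cap(I\setminus L)|+T_L(Q),\,h\},
\]
the record determines the answers, hence $L$, hence $I$. Thus $p\binom nd\le\binom n{d-\ell}(k+1)^q$. Finally, $\binom nd/\binom n{d-\ell}\ge((n-d)/d)^\ell$.
\end{proof}

\subsection{All Scales Together Require Much Information}\label{sec:process}

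Let $N=\lfloor n/2\rfloor$, let $\sigma=(\sigma_1,\dots,\sigma_N)$ be a uniformly random sequence of distinct items, and put $I_t=\{\sigma_1,\dots,\sigma_t\}$. Sums over $t$ in this subsection run over $4\ell\le t\le N$.

Suppose that for each such $t$ we have a set $L_t$ that is a function of $(I_t,\sigma_{t+1},\dots,\sigma_N)$. Let $p_t$ be the probability that $L_t$ is an $\ell$-subset of $I_t$, and suppose that
\begin{equation}\label{eq:seed}
  \sum_t p_t\,\frac{\ln(n/t)}t\ \ge\ p\sum_t\frac{\ln(n/t)}t .
\end{equation}
For a testing algorithm with success probability $p$, we let $L_t$ be its output on $I_t$. By averaging, some seed satisfies \eqref{eq:seed}, and we fix that seed.

Call $t$ a \emph{hit} if $t\ge4\ell$, the set $L_t$ is an $\ell$-subset of $I_t$, and $\sigma_t\in L_t$. All other times in $[N]$ are \emph{misses}. Given $(I_t,\sigma_{t+1},\dots,\sigma_N)$, the item $\sigma_t$ is uniform in $I_t$. So $t\ge 4\ell$ is a hit with probability
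\[
  \alpha_t=p_t\,\ell/t .
\]
Let $0\le\eta<1$. Using independent coins, declare each hit \emph{shown} with probability $\eta$ and \emph{hidden} otherwise. The \emph{record} $W$ lists, for every $t\in[N]$, its type (miss, shown or hidden), followed by
\begin{itemize}
\item the item $\sigma_t$, if $t$ is not hidden;
\item the rank of $\sigma_t$ within $L_t$, a number in $[\ell]$, if $t$ is hidden.
\end{itemize}

\begin{lemma}[Information missing from the record]\label{lem:missing}
We have $H(\sigma\mid W)\ge(p/2-\eta)\,\ell\Lambda^2-4\ell\Lambda$.
\end{lemma}

\begin{proof}
By \ref{f:bit} and $p_t\ln(e/p_t)\le1$, the type of a time $t\ge4\ell$ has entropy at most
\[
  \alpha_t\ln\frac e{\alpha_t}+\alpha_t\ln2\le\alpha_t\ln\frac t\ell+\frac\ell t(1+\ln2).
\]
The types of earlier times are constant. Write $(n)_j=n(n-1)\cdots(n-j+1)$, so that $H(\sigma)=\ln(n)_N$. Given the types, with $U$ hidden times, the rest of $W$ takes at most
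\[
  \ell^U(n)_{N-U}\le(n)_N\,(2\ell/n)^U
\]
values. Also $\E U=(1-\eta)\sum_t\alpha_t$. Therefore
\begin{align*}
  H(\sigma\mid W)\ge H(\sigma)-H(W)
  &\ge\sum_t\Bigl((1-\eta)\alpha_t(\Lambda-\ln2)-\alpha_t\ln\frac t\ell-\frac\ell t(1+\ln2)\Bigr)\\
  &\ge\sum_t\alpha_t\ln\frac nt-(\eta\Lambda+1+2\ln2)\sum_t\frac\ell t .
\end{align*}
We have $\sum_t1/t\le\Lambda$. Since $\ln(n/x)/x$ decreases on $(0,n]$, \eqref{eq:seed} gives
\[
  \sum_t\alpha_t\ln\frac nt\ge p\ell\int_{4\ell}^{n/2}\frac{\ln(n/x)}x\,dx
  =\frac{p\ell}2\bigl((\Lambda-\ln4)^2-\ln^22\bigr)\ge\frac p2\ell\Lambda^2-\ell\Lambda\ln4 .
\]
The lemma follows because $1+4\ln2<4$.
\end{proof}

\subsection{One Test Supplies About $\frac12\ln m$ Nats}

We now take $L_t$ to be the output on $I_t$ of a testing algorithm with $q$ tests and a fixed seed.

\begin{lemma}[Information supplied by the tests]\label{lem:supplied}
There is an absolute constant $C$ such that, for $0<\eta<1$,
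\[
  H(\sigma\mid W)\le q\Bigl(\frac12\ln\frac m\eta+C\Bigr).
\]
\end{lemma}

\begin{proof}
We may discard empty tests. For a test $Q$ of size $z$, define the checkpoints
\[
  t_j=\min\{N,\;2^j\lceil hn/z\rceil\},\qquad j=0,1,2,\dots
\]
Let $J_Q$ be the least $j$ for which $|Q\cap I_{t_j}|\ge h$ or $t_j=N$, and let $\tau_Q=t_{J_Q}$. Let $G_Q$ be the number of hits $t\le\tau_Q$ with $\sigma_t\in Q$. Of these hits, let $K_Q$ be the number that are hidden and $K'_Q$ the number that are shown.

\medskip
\noindent\textbf{The record and the pairs $(J_Q,K_Q)$ determine $\sigma$.}
The number $|Q\cap I_{\tau_Q}|$ equals $K_Q$ plus the number of non-hidden times $t\le\tau_Q$ with $\sigma_t\in Q$. It is therefore known. We recover $\sigma_N,\sigma_{N-1},\dots,\sigma_1$ in turn. If $t$ is not hidden, we read $\sigma_t$ from $W$.

If $t$ is hidden, we first compute $T_{I_t}(Q)$ for each test $Q$. When $t>\tau_Q$, we have $\tau_Q<N$, so $Q$ is already saturated at time $\tau_Q$ and the answer is $h$. When $t\le\tau_Q$, we obtain $|Q\cap I_t|$ from $|Q\cap I_{\tau_Q}|$ and the known items $\sigma_{t+1},\dots,\sigma_{\tau_Q}$. The answers give $L_t$, and the rank stored in $W$ gives $\sigma_t$. Hence
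\begin{equation}\label{eq:split}
  H(\sigma\mid W)\le\sum_Q\bigl(H(J_Q)+H(K_Q\mid W,J_Q)\bigr).
\end{equation}
We bound the terms for one test, and drop the subscript $Q$.

\medskip
\noindent\textbf{The saturation scale has entropy $O(1)$.}
Let $j\ge1$. If $t_j=N$, then $J\le j$. Otherwise $|Q\cap I_{t_j}|$ is hypergeometric with mean at least $2^jh\ge2h$. In both cases, by \ref{f:chernoff},
\begin{equation}\label{eq:tail}
  \Pr[J>j]\le\exp(-2^jh/8).
\end{equation}
Thus $\E J=O(1)$, and $H(J)=O(1)$ by \ref{f:mean}.

\medskip
\noindent\textbf{The expected number of hits is $O(m)$.}
The probability that $t$ is a hit with $\sigma_t\in Q$ is at most $\min\{z/n,\ell/t\}$. Since $t_1\le4hn/z$, the times $t\le t_1$ contribute to $\E G$ at most
\[
  \int_0^{4hn/z}\min\Bigl\{\frac zn,\frac\ell x\Bigr\}\,dx=\int_0^{4h}\min\Bigl\{1,\frac\ell y\Bigr\}\,dy\le4m .
\]
Now let $j\ge1$ and $t_j<t\le t_{j+1}$. There are at most $2^{j+1}hn/z$ such times, and they count only if $J>j$. This event is determined by $\sigma_1,\dots,\sigma_{t_j}$. Given these items, $\sigma_t\in Q$ has probability at most $2z/n$. By \eqref{eq:tail}, the times $t>t_1$ contribute at most
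\[
  \sum_{j\ge1}4\cdot2^jh\,\exp(-2^jh/8)=O(1).
\]
Since $m\ge1$, we get $\E G=O(m)$.

\medskip
\noindent\textbf{The shown hits predict the number of hidden hits.}
The estimate $\widehat K=(1-\eta)K'/\eta$ is a function of $(W,J)$, and $K-\widehat K=G-K'/\eta$. Given $\sigma$, the number $G$ is fixed and $K'$ is binomial with parameters $G$ and $\eta$. Therefore
\[
  \E(K-\widehat K)^2=\frac{1-\eta}\eta\,\E G=O(m/\eta).
\]
By \ref{f:var},
\[
  H(K\mid W,J)\le H\bigl(K-\lfloor\widehat K\rfloor\bigr)\le\frac12\ln\frac m\eta+O(1).
\]
Substituting in \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Proof of the Lower Bounds}

Lemmas~\ref{lem:missing} and~\ref{lem:supplied} give, for every $0<\eta<1$,
\begin{equation}\label{eq:lower}
  q_p(n,\ell,h)\ge\frac{(p-2\eta)\,\ell\Lambda^2-8\ell\Lambda}{\ln(m/\eta)+2C}.
\end{equation}
In Theorem~\ref{thm:main}, both $m$ and $\Lambda$ tend to infinity. The choice $\eta=1/\ln m$ gives the lower bound.

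For Theorem~\ref{thm:order}, take $p=2/3$ and $\eta=1/6$. If $\Lambda\ge48$, the numerator in \eqref{eq:lower} is at least $\ell\Lambda^2/6$, and the denominator is $O(\ln(1+m))$. If $\Lambda<48$, apply Lemma~\ref{lem:one-scale} with $d=4\ell\le n/4$. Since $k\le m$, it gives $q\ln(1+m)\ge\ell\ln3-\ln(3/2)\ge\ell\ln2$, which suffices.

For Theorem~\ref{thm:ur}, let $L_t$ be Bob's output when $X=I_N$ and $X'=\{\sigma_{t+1},\dots,\sigma_N\}$. Here $X\triangle X'=I_t$, so we may fix a seed satisfying \eqref{eq:seed}. Take $\eta=0$. Alice's message does not depend on $t$, and together with $\sigma_{t+1},\dots,\sigma_N$ it determines $L_t$. By backward induction, $W$ and the message determine $\sigma$. If messages have at most $b$ bits, then Lemma~\ref{lem:missing} gives
\[
  (b+1)\ln2\ge H(\sigma\mid W)\ge\frac p2\ell\Lambda^2-4\ell\Lambda,
\]
as required.

\section{A Matching Upper Bound}

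We first treat a range $D\le d\le D'$ of sizes $d=|I|$, where $D$ and $D'$ are real numbers with $4\ell\le D\le D'\le n$. Fix $0<\varepsilon\le1/10$. In Sections~\ref{sec:cells}--\ref{sec:range}, $k$ is sufficiently large in terms of $\varepsilon$. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $n,\ell,h,D,D'$ and $I$. Constants in $O(\cdot)$ are absolute.

\subsection{Cells of Geometrically Decreasing Size}\label{sec:cells}

Put
\[
  s=\ln^2k,\qquad u=\lceil(1+\varepsilon)s\rceil+2,\qquad
  \gamma=\frac s{(1+4\varepsilon)\ell},\qquad R_0=\frac1\gamma\ln\frac{D'}{\varepsilon D}.
\]
Note that $\gamma=o(1)$. Let $R\ge R_0$ be an integer. We form disjoint \emph{cells} $C_0,\dots,C_{R-1}$. Each item independently enters $C_c$ with probability
\[
  \mu_c=\frac sD(1-\gamma)^c,
\]
and enters no cell with the remaining probability. This is possible because $\sum_c\mu_c\le(1+4\varepsilon)\ell/D<1$. The \emph{load} of $C_c$ is its expected number of defectives, $x_c=d\mu_c$. A cell is \emph{light} if its load is at most $s$.

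\begin{lemma}[Properties of the cells]\label{lem:cells}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item If $D\le d\le D'$, the total load of the light cells lies between $(1+2\varepsilon)\ell$ and $2\ell$. With probability $1-o(1)$, these cells contain at least $(1+\varepsilon)\ell$ defectives.
\item Conditioned on the placement of at most two given defectives, a given light cell contains more than $u$ defectives with probability at most $e^{-\varepsilon^2s/3}$.
\item The expected number of subsets of size at most $u$ of a given cell is at most $\exp(u(\ln(n/D)+2))$. This also holds conditioned on any placement of the defectives that puts at most $u$ of them in the cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $x_c$ by the same formula for all $c\ge0$, and let $c^*$ be the least $c$ with $x_c\le s$. Since $x_0\ge s$, we have $(1-\gamma)s\le x_{c^*}\le s$. Since $R\ge R_0$, we have $x_R\le\varepsilon s$, and so $c^*<R$. The total light load is $(x_{c^*}-x_R)/\gamma$. This is at most $(1+4\varepsilon)\ell\le2\ell$ and at least
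\[
  (1-\gamma-\varepsilon)(1+4\varepsilon)\ell\ge(1+2\varepsilon)\ell .
\]
The number of defectives in light cells is binomial with this mean. By Chebyshev's inequality, it is below $(1+\varepsilon)\ell$ with probability at most $2/(\varepsilon^2\ell)$.

(b) The number of other defectives in the cell is binomial with mean at most $s$. Apply \ref{f:chernoff}.

(c) Among the items whose placement is not conditioned on, the expected number of $j$-subsets of the cell is at most $(n\mu_0)^j/j!=(n/D)^js^j/j!$. The sum over $j\le u$ is at most $(n/D)^ue^s$. The conditioned items multiply the count by at most $2^u$, and $2^ue^s\le e^{2u}$.
\end{proof}

\subsection{Many Cells Can Share the Same Tests}

The next lemma is Lindstr\"om's M\"obius-function construction~\cite{Lindstrom65,Lindstrom71}, stated in the form we need. It makes no assumption on the number of defectives in $B_{j+1},\dots,B_r$.

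\begin{lemma}[Triangular tests]\label{lem:triangular}
Let $\kappa>w\ge1$ be integers, and let $r$ be the number of subsets of $[\kappa]$ with more than $w$ elements. Let $B_1,\dots,B_r$ be disjoint sets of items with union $B$, and let $f:B\to\{0,\dots,2^w-1\}$. There are $2^\kappa$ sets $Q_X\subseteq B$, indexed by $X\subseteq[\kappa]$, with the following property. For every $I$ and $j$, the sum $\sum_{i\in I\cap B_j}f(i)$ is determined by the numbers $|Q_X\cap I|$ and the set $I\cap(B_1\cup\dots\cup B_{j-1})$.
\end{lemma}

\begin{proof}
List the subsets of $[\kappa]$ with more than $w$ elements as $A_1,\dots,A_r$, in order of non-increasing size. There are $2^{|A_j|-1}\ge2^w$ sets $Z\subseteq A_j$ with $|A_j\setminus Z|$ even. For $i\in B_j$, choose a family $\mathcal F_i$ of exactly $f(i)$ of them, and put $i$ in $Q_X$ if and only if $X\cap A_j\in\mathcal F_i$. Consider
\[
  \sum_{X\subseteq A_j}(-1)^{|A_j\setminus X|}\,|Q_X\cap I| .
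\]
A defective $i\in B_j$ contributes $f(i)$. For a defective $i\in B_{j'}$ with $j'>j$, there is an element $y\in A_j\setminus A_{j'}$. Adding or removing $y$ from $X$ changes the sign and does not change whether $i\in Q_X$, so $i$ contributes $0$. The contributions of the defectives in $B_1,\dots,B_{j-1}$ are known and can be subtracted.
\end{proof}

\subsection{One Range of Scales}\label{sec:range}

Call a procedure \emph{sound} if it reports only defective items, for every seed and every $I$ of any size.

\begin{lemma}[Tests for one range]\label{lem:range}
There is a sound non-adaptive procedure that reports at least $\ell$ items with probability $1-o(1)$ whenever $D\le|I|\le D'$, and uses at most
\begin{equation}\label{eq:range}
  \frac{2\ell}{\ln m}\left(\ln\frac{D'}D\,\ln\frac nD+O(\varepsilon\Lambda^2)+O\Bigl(\Lambda\ln\frac1\varepsilon\Bigr)\right)
\end{equation}
tests.
\end{lemma}

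\begin{proof}
Choose $\kappa$ with $2^\kappa\le m/\ln^3m<2^{\kappa+1}$. Put $w=\lfloor\kappa/2-\kappa^{2/3}\rfloor$, and let $r$ be as in Lemma~\ref{lem:triangular}. Then $w\ln2=(\frac12-o(1))\ln m$, and Chebyshev's inequality gives $r=(1-o(1))2^\kappa$. Write $\lambda=m/k=1+\ln(h/k)$. By \eqref{eq:m},
\begin{equation}\label{eq:band}
  rs\le\frac m{\ln m},\qquad \gamma r\le\frac\lambda{\ln m}=o(\Lambda).
\end{equation}

\noindent\textbf{The tests.}
Let $R$ be the least multiple of $r$ with $R\ge R_0$, and divide the cells into \emph{bands} of $r$ consecutive cells. Give each item an independent uniform \emph{label} in $\{0,\dots,2^w-1\}^g$, where
\[
  g=\left\lceil\frac{u(\ln(n/D)+3)}{w\ln2}\right\rceil .
\]
For each band, test its union and each of its cells. In addition, make the tests of Lemma~\ref{lem:triangular} once for each of the $g$ label coordinates. Here $B_1,\dots,B_r$ are the cells of the band in order of increasing $\mu_c$.

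\medskip
\noindent\textbf{Decoding.}
If the union of a band has answer $h$, skip the band. Otherwise all answers in the band are exact counts, and we process $B_1,B_2,\dots$ in turn. At $B_j$, we know $|I\cap B_j|$. By Lemma~\ref{lem:triangular}, we also know the sum of the labels in $I\cap B_j$. If exactly one subset of $B_j$ has this size and this label sum, report it and continue. Otherwise stop processing the band. By induction on $j$, a reported subset equals $I\cap B_j$. So the procedure is sound.

\medskip
\noindent\textbf{Success probability.}
Call a cell \emph{bad} if it contains more than $u$ defectives, or if another of its subsets has the same size and label sum as its set of defectives. A cell without defectives is never bad. Fix a defective $i$ and a light cell $C_c$, and condition on $i\in C_c$. The item $i$ is reported unless its band contains at least $h$ defectives or some cell $C_{c'}$ of that band with $c'\ge c$ is bad.

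Consider the first event. By \eqref{eq:band}, each cell of the band has load at most $s(1-\gamma)^{-r}\le se^{2\gamma r}\le se^{\lambda/2}$. Since $\lambda\le e^{\lambda/2}$, the total load of the band is at most
\[
  \frac{k\lambda e^{\lambda/2}}{\ln m}\le\frac{ke^\lambda}{\ln m}=\frac{eh}{\ln m}.
\]
By Markov's inequality, the first event has conditional probability at most $1/h+e/\ln m=o(1)$.

For the second event, the cells $C_{c'}$ in question are light. Their total load is at most $\min\{rs,2\ell\}\le\min\{h,2\ell\}\le2k$. So the conditional expected number of defectives in them, including $i$, is at most $1+2k$. Condition further on a given defective $i'$ lying in a given such cell. Two distinct sets have equal label sums with probability at most $2^{-wg}$. By parts (b) and (c) of Lemma~\ref{lem:cells}, that cell is bad with probability at most $e^{-\varepsilon^2s/3}+e^{-u}$. A union bound over $i'$ and its cell bounds the probability of the second event by
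\[
  (1+2k)\bigl(e^{-\varepsilon^2s/3}+e^{-u}\bigr)=o(1),
\]
because $s=\ln^2k$.

Hence the expected number of unreported defectives in light cells is $o(\ell)$. By Markov's inequality, there are fewer than $\varepsilon\ell$ of them with probability $1-o(1)$. Together with Lemma~\ref{lem:cells}(a), this shows that at least $\ell$ items are reported with probability $1-o(1)$.

\medskip
\noindent\textbf{Number of tests.}
A band uses $1+r+g2^\kappa$ tests. By \eqref{eq:m}, $\ln m\le\ln k+\Lambda=o(s\Lambda)$. The number of tests per cell is therefore at most
\[
  4+(2+O(\varepsilon))\frac{s(\ln(n/D)+3)}{\ln m}
  \le\frac{2s}{\ln m}\Bigl(\ln\frac nD+O(\varepsilon\Lambda)+O(1)\Bigr).
\]
By \eqref{eq:band}, the number of cells satisfies
\begin{equation}\label{eq:R}
  R\le R_0+r\le\frac\ell s\Bigl(\ln\frac{D'}D+O(\varepsilon\Lambda)+O\Bigl(\ln\frac1\varepsilon\Bigr)\Bigr).
\end{equation}
Both $\ln(n/D)$ and $\ln(D'/D)$ are at most $\Lambda$, and $\Lambda>1$. Multiplying the two bounds gives \eqref{eq:range}.
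\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix an integer $a\ge3$ large enough that $a'=\lceil pa\rceil+1\le a$. Put
\[
  \varepsilon=a^{-3},\qquad \Delta=a^{-2}\ln\frac n{4\ell},\qquad D_j=ne^{-j\Delta}.
\]
The ranges $[D_j,D_{j-1}]$, for $j=1,\dots,a^2$, cover $[4\ell,n]$. Choose a uniformly random set of $a'$ residues modulo $a$. In parallel, run the procedure of Lemma~\ref{lem:range} for every range whose index has a chosen residue. Output any $\ell$ reported items, if there are that many. The procedures are sound, and each range is chosen with probability $a'/a\ge p+1/a$. So for large $k$ the success probability is at least $p$.

For the $j$th range, the product of logarithms in \eqref{eq:range} equals $j\Delta^2$. The indices in any one residue class sum to at most $a^2(a+1)/2$. Hence, for every choice of residues, the number of tests is at most
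\[
  \frac{2\ell}{\ln m}\left(\frac{a'(a+1)}{2a^2}\Lambda^2+O\Bigl(\frac{\Lambda^2}a\Bigr)+O(a^2\Lambda\ln a)\right)
  =\bigl(p+O(1/a)+o(1)\bigr)\frac{\ell\Lambda^2}{\ln m}
\]
as $\Lambda\to\infty$. Since $a$ can be taken arbitrarily large, the theorem follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:order}]
Take $\varepsilon=1/10$, $D=4\ell$ and $D'=n$ in Lemma~\ref{lem:range}. This proves the bound when $k\ge k_0$, for an absolute integer constant $k_0\ge2$.

For $k<k_0$ we also use the isolation method of~\cite{BHZ}, which needs only ordinary tests. A \emph{trial at scale $D$} chooses a uniform set of $z=\lceil n/(4D)\rceil$ items and numbers them in binary. It tests the whole set and, for each bit, the two parts into which that bit divides the set. These $O(\log(2n/D))$ tests decide whether the set contains exactly one defective, and identify it if so. If $D\le d<2D$, this happens with probability at least
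\[
  \frac{zd}n\Bigl(1-\frac{(z-1)d}n\Bigr)\ge\frac18,
\]
and the defective found is uniform in $I$. When $d\ge4\ell$ and fewer than $\ell$ defectives have been found, a trial finds a new one with probability at least $3/32$. By Markov's inequality, $32\ell$ independent trials find $\ell$ defectives with probability at least $2/3$. This procedure is sound.

If $h<k_0$, run it for all $D=4\ell\cdot2^j\le n$. This takes $O(\ell\Lambda^2)$ tests, which suffices because $m<k_0$.

The remaining case is $\ell<k_0\le h$. If $n<16k_0$, test all singletons. Otherwise, handle $d\ge4k_0$ by the first paragraph with $k_0$ in place of $\ell$. This replacement does not decrease $m$ or increase $\Lambda$, so it costs $O(\Lambda^2/\ln(1+m))$ tests. Handle $4\ell\le d<4k_0$ by trials at $O(1)$ scales. They cost $O(\Lambda)$ tests, which is $O(\Lambda^2/\ln(1+m))$ by \eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:promise}]
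The lower bounds carry over, and we may assume that $n$ is large. Here $\Lambda=\Theta(\ln n)$. The algorithms above are sound, so we can fall back on a second procedure whenever they report fewer than $\ell$ items. It suffices to identify any given $I$ with $|I|<4\ell$, with probability $1-o(1)$, using $o(\ell\Lambda^2/\ln(1+m))$ tests as $n\to\infty$.

Suppose that $k\le\ln^2n$. Make $\lceil32\ell\ln n\rceil$ tests, each containing each item independently with probability $1/(8\ell)$. A given test contains a given non-defective and has answer $0$ with probability at least $1/(16\ell)$. So, with probability at least $1-1/n$, the defectives are exactly the items that lie in no test with answer $0$. The cost is small enough because $\ln(1+m)=O(\ln\ln n)$.

Suppose that $k>\ln^2n$. Assign the items independently and uniformly to $\lceil8\ell/k\rceil$ parts. By \ref{f:chernoff}, every part has at most $k$ defectives with probability $1-o(1)$. Grebinski and Kucherov~\cite{GK} showed that there are $O(k\ln n/\ln k)$ subsets of $[n]$ whose intersection sizes determine every set of at most $k$ items. Test the intersections of these subsets with each part. Since $k\le h$, the answers are exact. This takes $O(\ell\ln n/\ln k)$ tests, which is small enough because $m\le k^2$.
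\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ur}]
Let $I=X\triangle X'$. For one range $[D,D']$, use the cells of Section~\ref{sec:cells} with $k=\ell$ and $R=\lceil R_0\rceil$. Give each item an independent uniform label in $\mathbb F_2^b$, where
\[
  b=\left\lceil\frac{u(\ln(n/D)+3)+\ln\Lambda}{\ln2}\right\rceil .
\]
For each cell $C_c$, Alice sends the label sum of $X\cap C_c$, from which Bob obtains the label sum of $I\cap C_c$. If some subset of $C_c$ of size at most $u$ has this sum, he reports one such subset.

By Lemma~\ref{lem:cells}(c), for every $I$, the probability that a wrong subset matches in some cell is at most $Re^{-u}/\Lambda=o(1)$. If $D\le|I|\le D'$, then by parts (a) and (b) and a union bound over the defectives, some light cell contains more than $u$ defectives with probability at most $2\ell e^{-\varepsilon^2s/3}=o(1)$. So Bob reports at least $\ell$ items with probability $1-o(1)$.

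The number of cells satisfies the final bound in \eqref{eq:R}, and
\[
  b\le\frac s{\ln2}\Bigl(\ln\frac nD+O(\varepsilon\Lambda)+O(1)\Bigr).
\]
Thus the message length is bounded by \eqref{eq:range} with $1/\ln2$ in place of $2/\ln m$. Combine the ranges as in the proof of Theorem~\ref{thm:main}. There are at most $a^2$ of them, so a wrong report still has probability $o(1)$. For $|I|\ge4\ell$, this gives success probability at least $p+1/a-o(1)$ with $(p+O(1/a)+o(1))\,\ell\Lambda^2/(2\ln2)$ bits.

Finally, let $M=e^{O(\ell\Lambda)}$ be the number of subsets of $[n]$ of size less than $4\ell$. Alice also sends the sum over $X$ of fresh uniform labels with $\lceil\log_2M\rceil+\ell=O(\ell\Lambda)$ bits. With probability at least $1-2^{-\ell}$, no set of size less than $4\ell$ other than $I$ has the same sum as $I$. In that case Bob learns whether $|I|<4\ell$, and learns $I$ if so. Letting $a$ grow completes the proof.
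\end{proof}

\section{Conclusion}

For large $\ell$ and $n/\ell$, detecting $\ell$ defectives with probability $p$ at every scale requires $(\frac p2+o(1))\,\ell\ln^2(n/\ell)$ nats, in the sense of Lemma~\ref{lem:missing}. A bit of communication supplies $\ln2$ nats, and a test with a large cap $h$ supplies $(\frac12+o(1))\ln m$. Both rates are attainable. For capped tests, the sum of the entropies over the scales, which is of order $\log^2h$, overestimates what a test contributes. The relevant quantity is the number of hits that the test receives before it saturates.

\paragraph{Open problem.} Theorem~\ref{thm:order} gives only the order of magnitude when $h$ or $\ell$ is bounded. Determine the leading constant in these cases. In particular, is an ordinary test worth exactly one bit over all scales? That is, does
\[
  q_p(n,\ell,1)=(p+o(1))\,\frac{\ell\ln^2(n/\ell)}{2\ln2}
\]
hold as $\ell$ and $n/\ell$ tend to infinity?

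\end{document}
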